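# Low-Rank Dynamic Mode Decomposition of Whole Trajectories: The Threshold of Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank dynamic mode decomposition (DMD) is meant to reproduce trajectories, but its closed-form solution minimizes only the error made in one time step. We study the trajectory error itself, together with the closely related problem of $\mathcal H_2$-optimal model reduction. Let $\mu<1$ bound the norm of the balanced state matrix. On an infinite horizon, we prove that a linearly convergent iteration computes the global optimum whenever the Hankel singular values have a relative gap of at least $c_1\mu^2/(1-\mu^2)^2$ at the target rank. Conversely, with a gap of $c_0\mu^2$, it is NP-hard even to approximate the optimum within a factor $1+c_0\mu^2$. Here $c_0$ and $c_1$ are absolute constants. Hardness holds for every horizon of three or more snapshots, for diagonal linear dynamics, and with a slightly enlarged rank. Thus neither problem has a polynomial-time approximation scheme unless P = NP. For contracting dynamics, the closed-form DMD matches this lower bound in order of magnitude.

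**Keywords:** reduced models · dynamic mode decomposition · $\mathcal H_2$ model reduction · global optimality · hardness of approximation

## 1 Introduction

### 1.1 Context

Suppose that a system $x_t=f_t(x_{t-1})$ in $\mathbb R^n$ has been run from $N$ initial conditions. Let $X_t\in\mathbb R^{n\times N}$ gather the states at time $t=1,\dots,T$. Low-rank DMD replaces $f_t$ by a matrix $A$ of rank at most $k$. Héas and Herzet [13] take as their target the matrix that best reproduces the trajectories. On the available snapshots, their target reads

$$
\min_{\operatorname{rank}(A)\le k}\ \mathcal E_T(A),\qquad \mathcal E_T(A)=\sum_{t=2}^T\|X_t-A^{t-1}X_1\|_F^2 . \tag{1}
$$

They then pass to the one-step proxy

$$
\min_{\operatorname{rank}(A)\le k}\|\mathbf Y-A\mathbf X\|_F^2,\qquad \mathbf X=(X_1\cdots X_{T-1}),\quad \mathbf Y=(X_2\cdots X_T), \tag{2}
$$

and show that it is solved by

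$$
A_k^\star=\mathbb P_k\mathbf Y\mathbf X^\dagger , \tag{3}
$$

where $\mathbb P_k$ projects orthogonally onto the $k$ leading left singular vectors of $\mathbf Y\mathbf X^\dagger\mathbf X$. Problems (1) and (2) coincide for $T=2$. For longer horizons, (1) is left unsolved.

The class of approximations can be enlarged. A *model of order $k$* is a triple $\mathcal M=(\tilde F,\tilde H,\tilde C)$ of real or complex matrices, with $\tilde F$ of size $k\times k$. Its error is

$$
\mathcal E_T(\mathcal M)=\sum_{t=2}^T\|X_t-\tilde C\tilde F^{t-2}\tilde H\|_F^2 .
$$

A matrix $A=RL^\top$ with $R,L\in\mathbb R^{n\times k}$ defines the model $(L^\top R,L^\top X_1,R)$, which has the same error. For stable linear dynamics $X_t=FX_{t-1}$ and $T=\infty$, the search for the best model is the case $H=X_2$, $C=I$ of *$\mathcal H_2$-optimal model reduction*:

$$
\min_{(\tilde F,\tilde H,\tilde C)\text{ of order }k}\ \sum_{t\ge0}\|CF^tH-\tilde C\tilde F^t\tilde H\|_F^2 . \tag{4}
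$$

### 1.2 Problem Statement and Contributions

We address two questions.

1. When can a global solution of (1) or (4) be computed efficiently?
2. When it cannot, how close to the optimum can a polynomial-time algorithm come, and how does (3) compare?

**Exact solution under a gap.** Theorem 1 gives a checkable condition on two consecutive Hankel singular values under which a simple iteration converges linearly to a global solution of (4). The condition involves neither the dimensions nor the overall conditioning of the Gramians. For (1) with $T=\infty$, the solution has the same form as (3), with an oblique projector.

**Hardness below the gap.** Theorem 2 shows that, for a smaller gap, both problems are NP-hard to approximate within a constant factor. For (1), this holds as soon as $T=3$.

**Status of the closed form.** For dynamics of norm at most $\rho<1$, solution (3) is within a factor $1/(1-\rho^2)$ of the optimum (Proposition 1). By Theorem 2, the factor $1+c_0\rho^2$ is out of reach unless P = NP.

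When the relevant norm is bounded away from one, these results determine, up to constants, both the gap needed for tractability and the smallest excess error achievable in polynomial time.

Section 2 fixes notations and Section 3 reviews earlier work. Section 4 states the results, whose proofs are given in the appendices.

## 2 Notations

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $M^\dagger$ for the pseudo-inverse, and $\preceq$ for the semidefinite order. The $i$-th largest eigenvalue of $M$ is $\lambda_i(M)$. Constants implied by $\mathcal O(\cdot)$ are absolute unless a subscript indicates otherwise. Matrix remainders are measured in spectral norm.

The snapshots are *consistent with $F$* if $\mathbf Y=F\mathbf X$. This holds for linear dynamics. It also holds for arbitrary dynamics, with $F=\mathbf Y\mathbf X^\dagger$, whenever the columns of $\mathbf X$ are independent. Formula (3) remains meaningful for $T=\infty$ if the snapshots are square-summable [14].

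A real system $(F,H,C)$ is *stable* if the spectral radius of $F$ is below one. Its Gramians are then the solutions of

$$
\mathcal P_0=HH^\top+F\mathcal P_0F^\top,\qquad \mathcal Q_0=C^\top C+F^\top\mathcal Q_0F . \tag{5}
$$

The system is *minimal* if both Gramians are invertible. Its *Hankel singular values* are $h_i=\lambda_i(\mathcal P_0\mathcal Q_0)^{1/2}$.

A minimal stable system has *balanced* coordinates, in which $\mathcal P_0=\mathcal Q_0=\Sigma:=\operatorname{diag}(h_1,\dots,h_n)$. They are unique up to an orthogonal transformation [21]. The spectral norm of $F$ in these coordinates is called the *balanced norm*. It is at most one, and it is below one when the $h_i$ are distinct [23].

## 3 State-Of-The-Art Results

### 3.1 Algorithms for Problems (1) and (4)

**Local optimization.** Optimized DMD [7, 2] minimizes a trajectory error by non-convex optimization. For (4), first-order conditions go back to Wilson [27]. Hyland and Bernstein [15] expressed them through an oblique projector, and the discrete-time version is given in [6]. Fixed-point methods for these conditions include those of [26] and the iterative rational Krylov algorithm [11]. Local convergence of the latter is proved in [9] for symmetric systems with one input and one output.

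The iteration of Section 4.2 belongs to this family. Our contribution is the proof that it converges to a global optimum.

**Truncation.** Balanced truncation [21] and proper orthogonal decomposition are tractable, but are in general not optimal for (4). Proposition 1 is an elementary estimate in the spirit of the error analysis of [18].

**Global results.** Uniqueness theorems exist for special scalar transfer functions, such as Markov functions [4]. Algebraic methods find a global optimum by computing all stationary points [12], without a polynomial bound on their cost. We know of no earlier gap condition that guarantees an efficiently computable global optimum for general multivariable systems.

### 3.2 Hardness of Related Problems

NP-hardness is known for weighted low-rank approximation [10], general quadratic programs on the Grassmannian [19, 25], the unbalanced Procrustes problem [24], orthogonal trace minimization with a linear term [28], and scalar $\mathcal H_\infty$ rational approximation [29]. We know of no earlier constant-factor inapproximability result for (1) or (4).

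Our reduction passes through the function $P\mapsto\operatorname{tr}(DP)-\operatorname{tr}(BPBP)$ on orthogonal projectors, which also arises in quantum embedding [3]. Its quadratic part involves a single matrix, so results on general quadratic programs do not apply to it.

Two ideas are borrowed. Encoding an objective in a second-order perturbation is the principle of the gadgets of [17], and a related expansion appears in [28]. Applying Kazhdan's property (T) to the conjugation action on matrices follows the construction of dimension expanders [20].

## 4 The Proposed Approach

### 4.1 Trajectory Error of the Closed-Form Solution

We first bound what is lost by solving (2) in place of (1). The proof is in Appendix A.

**Proposition 1.** *Let the snapshots be consistent with a matrix $F$ such that $\|F\|_2\le\rho$, with $\rho<1$ if $T=\infty$. Then every model $\mathcal M$ of order $k$ satisfies*

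$$
\mathcal E_T(A_k^\star)\le\Big(\sum_{j=0}^{T-2}\rho^{2j}\Big)\,\mathcal E_T(\mathcal M).
$$

### 4.2 Exact Solution under a Gap

> **Algorithm 1.** Computation of a solution of (4)
>
> **inputs:** $(F,H,C)$ and $k$.
>
> 1. Compute $\mathcal P_0$ and $\mathcal Q_0$ from (5).
> 2. For $i=0,1,\dots$, let $\Pi_i$ be the spectral projector of $\mathcal P_i\mathcal Q_i$ for its $k$ largest eigenvalues, and set
> $$\mathcal P_{i+1}=HH^\top+F\,\Pi_i\mathcal P_i\,F^\top,\qquad \mathcal Q_{i+1}=C^\top C+F^\top\mathcal Q_i\Pi_i\,F .$$
>
> **output:** the last projector $\Pi_i$.

The first projector $\Pi_0$ is that of balanced truncation. The following theorem, proved in Appendix B, describes the limit.

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. Let $(F,H,C)$ be stable and minimal, of order $n>k$, with balanced norm at most $\mu\in(0,1)$. Assume that*

$$
\frac{h_k}{h_{k+1}}\ \ge\ 1+c_1\frac{\mu^2}{(1-\mu^2)^2}. \tag{6}
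$$

*Then Algorithm 1 is well defined and $(\mathcal P_i,\mathcal Q_i,\Pi_i)$ converges to a limit $(\mathcal P,\mathcal Q,\Pi)$. In balanced coordinates,*

$$
\|\Pi_i-\Pi\|_2\le\sqrt n\,\Big(\frac{1+\mu^2}{2}\Big)^{i}.
$$

*The sequence $C(\Pi F)^t\Pi H$ defines a real stable model of order $k$, which is a global solution of (4) among all complex models. The optimal error is $\operatorname{tr}\big(C(\mathcal P_0-\Pi\mathcal P)C^\top\big)$.*

Each iteration needs one eigenvalue decomposition and a few matrix products. Accuracy $\varepsilon$ is reached after $\mathcal O\big((1-\mu^2)^{-1}\log(n/\varepsilon)\big)$ iterations.

**Application to (1).** Let $T=\infty$ and $X_t=FX_{t-1}$, with $\|F\|_2\le\rho<1$. Restrict $(F,X_2,I)$ to the invariant subspace $\operatorname{Im}\mathbf Y$, on which it is minimal, and extend $\Pi$ by zero on the orthogonal complement. Since $(\Pi F)^{t-1}X_1=(\Pi F)^{t-2}\Pi X_2$, condition (6) implies that $A=\Pi F$ solves (1). As in (3), the solution is a projection of the unconstrained one.

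The balanced norm is here at most $\sqrt\rho$. Indeed, $\mathcal Q_0\preceq(1-\rho^2)^{-1}I$ gives $F^\top\mathcal Q_0F=\mathcal Q_0-I\preceq\rho^2\mathcal Q_0$. In balanced coordinates we therefore have $\|\Sigma^{1/2}F\Sigma^{-1/2}\|_2\le\rho$, while (5) gives $\|\Sigma^{1/2}F^\top\Sigma^{-1/2}\|_2\le1$. The product of these two matrices is similar to $FF^\top$, which proves the claim. Theorem 1 thus covers every strict contraction, provided the gap is large enough.

### 4.3 Hardness below the Gap

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following problem is NP-hard for every fixed $\rho\in(0,1)$. The input consists of rational matrices $F,X_1$ of size $n\times n$, with $n=2k$, and a rational $\tau>0$. With $X_t=F^{t-1}X_1$, it is promised that:*

- *$F$ is diagonal and positive definite, $\|F\|_2\le\rho$, and the condition number of $X_1$ is at most $1/c_0$;*
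- *$(F,X_2,I)$ is minimal, its balanced norm is at most $\rho$, and $h_k/h_{k+1}\ge1+c_0\rho^2$.*

*The task is to distinguish between the following cases.*

*(a) Some real matrix $A$ of rank $k$, with $\|A\|_2\le\rho$, satisfies $\mathcal E_\infty(A)\le\tau$.*

*(b) Every complex model $\mathcal M$ of order at most $(1+c_0\rho^2)k$ satisfies $\mathcal E_3(\mathcal M)>(1+c_0\rho^2)\tau$.*

Case (a) concerns the infinite horizon and case (b) only the first three snapshots. One family of instances therefore covers all horizons $T\ge3$. Appending zero coordinates to the states preserves (a) and (b), so for finite $T$ hardness also holds in the regime $N(T-1)\le n$ of [13].

**Corollary 1.** *Unless P = NP, there is no polynomial-time approximation scheme for problem (1) with any fixed $3\le T\le\infty$, for problem (4), or for the continuous-time version of (4). Under the exponential time hypothesis, there is a constant $\eta>0$ such that the factor $1+\eta$ cannot be achieved in time $2^{k^{1-\alpha}}$ times a polynomial in the input size, for any $\alpha>0$.*

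For norms at most $1/2$, the results match. A relative gap of $2c_1\mu^2$ makes (4) exactly solvable, while a gap of $c_0\mu^2$ leaves it hard to approximate. Likewise, the closed form (3) achieves the factor $1+\frac43\rho^2$, while the factor $1+c_0\rho^2$ is NP-hard to achieve.

Appendix C derives Theorem 2 and its corollary from the next proposition, which is proved in Appendix D. The essential feature is that the matrices are bounded while the gap in the objective is proportional to the dimension.

**Proposition 2.** *There are an even integer $b\ge24$ and a rational $\gamma\in(0,1]$ with the following property. Let $B=\operatorname{diag}(1,\dots,b)\otimes I_w$ and $n=bw$. Given a rational symmetric matrix $D$ with $\|D-B^2\|_2\le1$ and a rational $\beta\in[-1,1]$, put*

$$
\mathcal G(P)=\operatorname{tr}(DP)-\operatorname{tr}(BPBP).
$$

*It is NP-hard to distinguish between the following cases.*

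*(a) $\mathcal G(P)\le\beta n$ for some real orthogonal projector $P$ of rank $n/2$.*

*(b) $\mathcal G(P)\ge(\beta+\gamma)n$ for every complex orthogonal projector $P$, of any rank.*

## 5 Conclusion

The exact solution of the one-step problem extends to infinite trajectories when the Hankel singular values have a large enough gap, and the optimal matrix is again a projection of the unconstrained one. With a smaller gap, a constant loss is unavoidable unless P = NP, even for three snapshots of a diagonal linear system.

Three limitations remain. The constants $c_0$ and $c_1$ are not optimized, and the value of $c_0$ given by the proof is very small. The upper and lower bounds no longer match as the norm tends to one. Finally, Theorem 1 is proved only for the infinite horizon.

## Appendix A. Proof of Proposition 1

Consistency gives $\mathbf Y\mathbf X^\dagger\mathbf X=\mathbf Y$ and $A_k^\star=\mathbb P_kF\mathbf X\mathbf X^\dagger$. Hence $\|A_k^\star\|_2\le\rho$ and $A_k^\star X_{t-1}=\mathbb P_kX_t$. The errors $E_t=X_t-(A_k^\star)^{t-1}X_1$ satisfy $E_1=0$ and

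$$
E_t=(I-\mathbb P_k)X_t+A_k^\star E_{t-1}.
$$

The two terms have orthogonal ranges, so $\|E_t\|_F^2\le\|(I-\mathbb P_k)X_t\|_F^2+\rho^2\|E_{t-1}\|_F^2$. Iterating and summing over $t$ gives

$$
\mathcal E_T(A_k^\star)\le\Big(\sum_{j=0}^{T-2}\rho^{2j}\Big)\|(I-\mathbb P_k)\mathbf Y\|_F^2 .
$$

A model of order $k$ approximates $\mathbf Y$ by a matrix of rank at most $k$. By the Eckart–Young theorem, its error is at least $\|(I-\mathbb P_k)\mathbf Y\|_F^2$. ∎

## Appendix B. Proof of Theorem 1

Algorithm 1 commutes with changes of basis, so we work in balanced coordinates. After multiplying $H$ and $C$ by a common scalar, we have $h_{k+1}=1$ and $h_k=1+g$. Put

$$
\kappa=(1-\mu^2)^{-1},\qquad r=\mu^2\kappa=\kappa-1 .
$$

Condition (6) reads $g\ge c_1r\kappa$. For $c_1\ge16$, it implies

$$
2r\le\frac g8,\qquad \frac{r}{g}\le\frac{r\kappa}{g}\le\frac1{c_1},\qquad \frac{r^2(1+g)}{g^2}\le\frac2{c_1}. \tag{7}
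$$

We take $c_1$ large enough for each use of (7) below. Let $U$ be the orthogonal projector onto the first $k$ coordinates.

**Step 1: spectral projectors.** Let $\mathcal D$ be the compact convex set of real symmetric pairs $(\mathcal P,\mathcal Q)$ such that

$$
0\preceq\mathcal P,\mathcal Q\preceq\Sigma,\qquad \Sigma-\mathcal P\preceq2rI,\qquad\Sigma-\mathcal Q\preceq2rI .
$$

Identify such a pair with $\mathcal A=\begin{pmatrix}0&\mathcal P\\ \mathcal Q&0\end{pmatrix}$. The pair $(\Sigma,\Sigma)$ gives a symmetric matrix $\mathcal A_0$ with eigenvalues $\pm h_i$, and $\|\mathcal A-\mathcal A_0\|_2\le2r$.

All integrals below are over the circle $|z|=\lambda:=1+g/2$. On this circle, the distance $d(z)$ to the spectrum of $\mathcal A_0$ is at least $\max(g/2,|\operatorname{Im}z|)$. Therefore

$$
\oint d(z)^{-j}\,|dz|=\mathcal O(g^{1-j}),\qquad j=2,3 .
$$

The resolvents $R=(z-\mathcal A)^{-1}$ and $R_0=(z-\mathcal A_0)^{-1}$ satisfy $\|R\|_2\le2/d(z)$ and $\|R-R_0\|_2\le4r/d(z)^2$.

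Let $\Pi$ be the spectral projector of $\mathcal{PQ}$ for the eigenvalues above $\lambda^2$, and put $\bar\Pi=I-\Pi$. Since $\mathcal A^2=\operatorname{diag}(\mathcal{PQ},\mathcal{QP})$, we have

$$
\frac1{2\pi i}\oint R\,dz=\operatorname{diag}(\bar\Pi,\bar\Pi^\top).
$$

By continuity on $\mathcal D$, $\Pi$ has rank $k$. The resolvent bounds give $\|\Pi-U\|_2=\mathcal O(r/g)$, so by (7)

$$
\|\Pi-U\|_2\le\eta:=\frac1{12\kappa}. \tag{8}
$$

Every eigenvalue of $\mathcal A$ lies within $2r$ of the spectrum of $\mathcal A_0$. Hence the remaining eigenvalues of $\mathcal{PQ}$ are at most $(1+g/8)^2$.

Since $\Pi$ is a polynomial in $\mathcal{PQ}$, we have $\Pi\mathcal P=\mathcal P\Pi^\top$ and $\mathcal Q\Pi=\Pi^\top\mathcal Q$. Thus $\mathcal P=\mathcal P^++\mathcal P^-$ and $\mathcal Q=\mathcal Q^++\mathcal Q^-$, with positive semidefinite terms

$$
\mathcal P^+=\Pi\mathcal P=\Pi\mathcal P\Pi^\top,\quad \mathcal P^-=\bar\Pi\mathcal P\bar\Pi^\top,\quad \mathcal Q^+=\mathcal Q\Pi=\Pi^\top\mathcal Q\Pi,\quad \mathcal Q^-=\bar\Pi^\top\mathcal Q\bar\Pi .
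$$

We claim that

$$
\|\mathcal P^-\|_2\le2,\qquad 0\preceq\Sigma-\mathcal P^+\preceq2\kappa I,\qquad \lambda_k(\mathcal P^+)\ge\frac{1+g}2\ge\frac\kappa2, \tag{9}
$$

and likewise for $\mathcal Q$.

For the first bound, let $G=(\mathcal P^-)^{1/2}$. Then $G=\bar\Pi G$, and $\|(I-U)G\|_2\le1$ because $\mathcal P^-\preceq\Sigma$. By (8), $\|G\|_2\le1+\eta\|G\|_2$, which suffices. The second bound follows from $\Sigma-\mathcal P^+=(\Sigma-\mathcal P)+\mathcal P^-$. For the third, every unit vector $v\in\operatorname{Im}\Pi^\top$ satisfies

$$
v^\top\mathcal P^+v=v^\top\mathcal Pv\ge(1+g)(1-\eta)^2-2r\ge(1+g)/2 .
$$

The proof for $\mathcal Q$ is symmetric.

**Step 2: convergence.** One iteration replaces $\mathcal P$ by

$$
HH^\top+F\mathcal P^+F^\top=\Sigma-F(\Sigma-\mathcal P^+)F^\top,
$$

and similarly for $\mathcal Q$. By (9) and $\mu^2\kappa=r$, it maps $\mathcal D$ into itself.

The matrix with off-diagonal blocks $\mathcal P^+$ and $\mathcal Q^+$ equals $\mathcal A-\frac1{2\pi i}\oint zR\,dz$. Its derivative with respect to $\mathcal A$ is

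$$
X\mapsto X-\frac1{2\pi i}\oint zRXR\,dz .
$$

At $\mathcal A_0$, in an orthonormal eigenbasis, this map multiplies each entry by $0$, by $1$, or by $a/(a-a')$ with $|a|\ge1+g$ and $|a'|\le1$. Its norm for the Frobenius metric is thus at most $1+1/g$. At any other point of $\mathcal D$, the resolvent bounds show that the derivative differs from this one by $\mathcal O(r(1+g)/g^2)$.

Since $\mathcal D$ is convex, the Lipschitz constant of the iteration for the Frobenius metric is at most

$$
\mu^2+(1-\mu^2)\Big(\frac rg+\mathcal O\Big(\frac{r^2(1+g)}{g^2}\Big)\Big)\le\frac{1+\mu^2}2 .
$$

The iterates $\mathcal A_i$ therefore converge at this rate to a fixed point $\mathcal A$. We have $\|\mathcal A_0-\mathcal A\|_F\le2r\sqrt{2n}$ and $\|\Pi_i-\Pi\|_2=\mathcal O(1/g)\|\mathcal A_i-\mathcal A\|_2$. Together with (7), this gives the stated bound. From now on $(\mathcal P,\mathcal Q,\Pi)$ denotes the fixed point, so that

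$$
\mathcal P=HH^\top+F\mathcal P^+F^\top,\qquad \mathcal Q=C^\top C+F^\top\mathcal Q^+F. \tag{10}
$$

**Step 3: error of the limit.** We have $\|\Pi F\|_2\le(1+\eta)\mu<1$, so the model is stable. Put $G_t=F^tH$ and $\hat G_t=(\Pi F)^t\Pi H$. The sums $\sum_tG_t\hat G_t^\top$ and $\sum_t\hat G_t\hat G_t^\top$ are the unique solutions of

$$
X=(HH^\top+FXF^\top)\Pi^\top\quad\text{and}\quad X=\Pi(HH^\top+FXF^\top)\Pi^\top,
$$

respectively. By (10), both equal $\mathcal P^+$. The error of the model is thus $\operatorname{tr}\big(C(\Sigma-\mathcal P^+)C^\top\big)$.

**Step 4: error of an arbitrary model.** Consider a complex model of order $k$ with finite error. Let $\mathcal K$ be the space of square-summable row sequences of the form

$$
(c^\top\tilde H,\ c^\top\tilde F\tilde H,\ c^\top\tilde F^2\tilde H,\dots),\qquad c\in\mathbb C^k .
$$

It has dimension at most $k$ and contains the rows of $(\tilde C\tilde F^t\tilde H)_{t\ge0}$. Let $Q$ be the orthogonal projector onto $\mathcal K$, acting on rows. Deleting the first block of a sequence preserves $\mathcal K$, so $Q\preceq\operatorname{diag}(I,Q)$.

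Put $\mathbf G=(G_0\ G_1\cdots)=(H\ \ F\mathbf G)$ and $M=\mathbf GQ\mathbf G^\top$. The error of the model is at least

$$
\|C\mathbf G(I-Q)\|_F^2=\operatorname{tr}\big(C(\Sigma-M)C^\top\big).
$$

The matrix $M$ is Hermitian, of rank at most $k$, and

$$
0\preceq M\preceq\Sigma,\qquad 0\preceq Z:=HH^\top+FMF^\top-M\preceq\Sigma .
$$

Let $E=M-\mathcal P^+$ and $\Delta=FEF^\top$. It remains to prove that $\operatorname{tr}(CEC^\top)\le0$. By (10),

$$
M+Z=\mathcal P+\Delta,\qquad E=\Delta+\mathcal P^--Z. \tag{11}
$$

Using (10), (11) and $\mathcal Q^-\mathcal P^+=\mathcal Q^+\mathcal P^-=0$, we obtain

$$
\operatorname{tr}(CEC^\top)=\operatorname{tr}(\mathcal Q^-E)+\operatorname{tr}\big(\mathcal Q^+(E-\Delta)\big)=y-x,
$$

where $y=\operatorname{tr}(\mathcal Q^-M)$ and $x=\operatorname{tr}(\mathcal Q^+Z)\ge0$.

Suppose that $x<y$, and put $s=\operatorname{tr}(\bar\Pi M\bar\Pi^\top)$. By (9), we have $0\le x<y\le2s$. The next two steps give incompatible bounds on $\Delta$.

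**Step 5: an upper bound on $\Delta$.** Let $W$ be the orthogonal projector onto $\operatorname{Im}\Pi^\top=\operatorname{Im}\mathcal Q^+$, and put $\bar W=I-W$. Then $W\mathcal P^-=0$. Moreover $\Pi-W=(\Pi-\Pi^\top)W$ has norm at most $2\eta$. By (9),

$$
\mathcal Q^+\succeq\tfrac\kappa2W,\qquad W\Sigma W\preceq5\mathcal Q^+,\qquad\|\bar W\Sigma\bar W\|_2\le2\kappa .
$$

Since $0\preceq Z\preceq\Sigma$, it follows that

$$
\|WZW\|_F^2\le\operatorname{tr}(WZW\Sigma)\le5x,\qquad \|WZ\bar W\|_F^2\le\operatorname{tr}(WZ)\,\|\bar WZ\bar W\|_2\le4x .
$$

The map $\mathcal T(X)=X-\bar WX\bar W$ is an orthogonal projection for the Frobenius inner product. We have just shown that $\|\mathcal T(Z)\|_F^2\le13x$. As $\mathcal T(\mathcal P^-)=0$, relation (11) gives

$$
\|\mathcal T(E)\|_F\le\mu^2\|E\|_F+\sqrt{13x}.
$$

To bound the remaining block, note that

$$
\bar\Pi E\bar\Pi^\top=\bar\Pi M\bar\Pi^\top\preceq\bar\Pi(\Sigma-\mathcal P^+)\bar\Pi^\top .
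$$

The right-hand side has norm at most $4$, because (8) and (9) give $\|\bar\Pi(\Sigma-\mathcal P^+)^{1/2}\|_2\le1+\eta\sqrt{2\kappa}\le2$. Hence $\|\bar\Pi E\bar\Pi^\top\|_F^2\le4s$, and

$$
\|\bar WE\bar W\|_F\le2\sqrt s+6\eta\|E\|_F .
$$

Adding the two bounds, with $6\eta=(1-\mu^2)/2$ and $x\le2s$, yields $\|E\|_F\le15\kappa\sqrt s$. Therefore

$$
\|\Delta\|_F\le15\,r\sqrt s. \tag{12}
$$

**Step 6: a lower bound on $\Delta$.** We now use the rank of $M$. Define $J=J^++J^-$ by

$$
J^+=\lambda^2\,\Pi^\top(\mathcal P^+)^\dagger\Pi,\qquad J^-=\mathcal Q^-+\tfrac g8\,\bar\Pi^\top\bar\Pi .
$$

The matrix $J$ is positive definite, and $\|J\|_2=\mathcal O(1+g)$ by (9).

We have $J^+\preceq\mathcal Q^+$. Indeed, write $\Pi v=(\mathcal P^+)^{1/2}u$ with $u\in\operatorname{Im}\mathcal P^+=\operatorname{Im}\Pi$. The $k$ non-zero eigenvalues of $\mathcal P^+\mathcal Q^+$ exceed $\lambda^2$, so $v^\top\mathcal Q^+v\ge\lambda^2\|u\|_2^2=v^\top J^+v$.

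Since $J\Pi=J^+$ is symmetric, $P_\star=J^{1/2}\Pi J^{-1/2}$ is an orthogonal projector of rank $k$. Write $\hat X=J^{1/2}XJ^{1/2}$. From $\mathcal PJ=\lambda^2\Pi+\mathcal P^-J^-$, we see that $\hat{\mathcal P}$ equals $\lambda^2I$ on $\operatorname{Im}P_\star$. Its other eigenvalues are at most

$$
\lambda_1(\mathcal P^-\mathcal Q^-)+\tfrac g8\|\mathcal P^-\|_2\le(1+g/8)^2+g/4\le\lambda^2-g(1+g)/5 .
$$

Let $P$ be an orthogonal projector of rank $k$ whose range contains that of $\hat M$. By (11),

$$
\operatorname{tr}(JM)\le\operatorname{tr}\big(P(\hat{\mathcal P}+\hat\Delta)\big),\qquad \operatorname{tr}\big(J^+(M+Z)\big)=\operatorname{tr}\big(P_\star(\hat{\mathcal P}+\hat\Delta)\big).
$$

Subtracting, and using the spectral gap of $\hat{\mathcal P}$, we obtain

$$
\begin{aligned}
\operatorname{tr}(J^-M)-\operatorname{tr}(J^+Z)&\le-\frac{g(1+g)}{10}\|P-P_\star\|_F^2+\|J\|_2\|\Delta\|_F\|P-P_\star\|_F\\
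&\le\mathcal O\Big(\frac{1+g}g\Big)\|\Delta\|_F^2 .
\end{aligned}
$$

The left-hand side is at least $y+gs/8-x>gs/8$. With (12) and $s>0$, this gives $1\le\mathcal O\big(r^2(1+g)/g^2\big)$, which contradicts (7) for large $c_1$. Hence $y\le x$, and the theorem follows. ∎

## Appendix C. Proof of Theorem 2 and Corollary 1

Take an instance $(B,D,\beta)$ of Proposition 2 and put $k=n/2$. Let $\epsilon_0>0$ be a small absolute constant, and fix a rational $\epsilon\in[\epsilon_0\rho/2,\epsilon_0\rho]$. Define

$$
F=\epsilon B,\qquad H=I-\tfrac12\epsilon^2D,\qquad X_1=F^{-1}H .
$$

Then $X_t=F^{t-2}H$ for $t\ge2$. Put $a=\|H\|_F^2+\epsilon^2\|B\|_F^2$.

**The promises.** We have $\|F\|_2=b\epsilon$, and the condition number of $X_1$ is at most $2b$. The Gramians of $(F,H,I)$ are

$$
\mathcal P_0=I+\epsilon^2(B^2-D)+\mathcal O(\epsilon^4),\qquad \mathcal Q_0=I+\epsilon^2B^2+\mathcal O(\epsilon^4).
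$$

The system is therefore minimal. Both $\mathcal P_0$ and $\Sigma$ lie between $I/2$ and $2I$, so a balancing transformation has condition number at most $4$. The balanced norm is thus at most $4b\epsilon\le\rho$.

Moreover, $h_i^2=1+\epsilon^2\lambda_i(2B^2-D)+\mathcal O(\epsilon^4)$. Since $b$ is even, $\lambda_k(B^2)-\lambda_{k+1}(B^2)=b+1$. By Weyl's inequality, the corresponding gap of $2B^2-D$ is at least $b-1$. Hence $h_k/h_{k+1}\ge1+\epsilon^2$.

**Upper bound.** Let $P$ be a real orthogonal projector of rank $k$, and put $A=PF$. The errors at times $2$ and $3$ are

$$
\begin{aligned}
\|(I-P)H\|_F^2&=\|H\|_F^2-k+\epsilon^2\operatorname{tr}(DP)+\mathcal O(\epsilon^4n),\\
\epsilon^2\|(B-PBP)H\|_F^2&=\epsilon^2\|B\|_F^2-\epsilon^2\operatorname{tr}(BPBP)+\mathcal O(\epsilon^4n).
\end{aligned}
$$

At time $t\ge4$ the error is $\mathcal O((b\epsilon)^{2t-4}n)$. Summing gives

$$
\mathcal E_\infty(A)=a-k+\epsilon^2\mathcal G(P)+\mathcal O(\epsilon^4n). \tag{13}
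$$

**Lower bound.** Let $\mathcal M$ be a complex model of order $j\le n$. Choose orthogonal projectors $P$ and $Q$ of rank $j$ such that $P\tilde C=\tilde C$ and $\tilde HQ=\tilde H$. The error at time $t$ is then at least $\|X_t\|_F^2-\|PX_tQ\|_F^2$. We have

$$
\|PHQ\|_F^2\le\tfrac12\big(\operatorname{tr}(PH^2)+\operatorname{tr}(QH^2)\big).
$$

Since $B\succeq0$, we also have

$$
\|PBQ\|_F^2=\operatorname{tr}\big((B^{1/2}PB^{1/2})(B^{1/2}QB^{1/2})\big)\le\tfrac12\big(\operatorname{tr}(BPBP)+\operatorname{tr}(BQBQ)\big).
$$

With $X_2=H$ and $X_3=\epsilon B+\mathcal O(\epsilon^3)$, this yields

$$
\mathcal E_3(\mathcal M)\ge a-j+\tfrac12\epsilon^2\big(\mathcal G(P)+\mathcal G(Q)\big)-\mathcal O(\epsilon^4n). \tag{14}
$$

**The gap.** Put $\tau=a-k+\epsilon^2(\beta+\gamma/4)n$. For small $\epsilon_0$, we have $0<\tau\le n$, and the remainders in (13) and (14) are at most $\gamma\epsilon^2n/4$. Let $c_0=\gamma\epsilon_0^2/16$ and $\eta=c_0\rho^2$, so that $\eta\le\gamma\epsilon^2/4$.

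In case (a) of Proposition 2, (13) gives $\mathcal E_\infty(A)\le\tau$. In case (b), for $j\le(1+\eta)k$, (14) gives

$$
\mathcal E_3(\mathcal M)\ge\tau+\tfrac12(\gamma\epsilon^2-\eta)n\ge\tau+\tfrac32\eta n>(1+\eta)\tau .
$$

This proves Theorem 2.

**Proof of the corollary.** Fix $\rho=1/2$. An algorithm achieving the factor $1+\eta$ would distinguish (a) from (b), since it suffices to evaluate $\mathcal E_3$ on its output.

For continuous time, use the standard map

$$
(F,H,C)\mapsto\big((F-I)(F+I)^{-1},\ (F+I)^{-1}H,\ C\big).
$$

It is a bijection from stable discrete-time systems to stable continuous-time systems of the same order, and is rational in both directions. It sends the transfer function $G(z)=C(zI-F)^{-1}H$ to $(1-s)^{-1}G\big(\frac{1+s}{1-s}\big)$. It therefore halves all squared $\mathcal H_2$ distances and preserves approximation ratios.

Finally, the reduction of Appendix D produces a dimension $n=2k$ bounded by the length of the initial formula times a polylogarithmic factor. The statement under the exponential time hypothesis follows from the sparsification lemma [16]. ∎

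## Appendix D. Proof of Proposition 2

We use two published results.

**Gap hardness of maximum cut** [1, 8, 22]. There are an integer $q$, a rational $\gamma_0\in(0,1]$, and a polynomial-time map sending a 3-CNF formula to a number $\chi$ and a multigraph with $v$ vertices and degrees at most $q$. The maximum cut is at least $\chi$ if the formula is satisfiable, and at most $\chi-\gamma_0v$ otherwise. By the quasi-linear PCP theorem of [8] and the linear-size reductions of [22], $v$ can be bounded by the length of the formula times a polylogarithmic factor.

**Property (T) of $SL_3(\mathbb Z)$** [5]. There is $\kappa_0>0$ with the following property. In every unitary representation $\pi$ of $SL_3(\mathbb Z)$, the distance from a vector $\xi$ to the invariant vectors is at most $\kappa_0^{-1}\max_e\|\pi(e)\xi-\xi\|$. Here $e$ ranges over the six elementary matrices $I+e_ie_j^\top$, $i\ne j$.

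### D.1 Encoding Cuts by Matrices

Replace the graph by two disjoint copies of itself, and double $\chi$. Then some maximum cut $s\in\{\pm1\}^v$ satisfies $\sum_is_i=0$.

Add diagonal entries to the adjacency matrix so that all its row and column sums equal $q$. By König's theorem, it is then a sum of $q$ permutation matrices, which can be found in polynomial time. With $\pi_1,\dots,\pi_q$ the corresponding permutations, put

$$
u(s)=\frac1v\sum_{j=1}^q\sum_{i=1}^v(s_i+s_{\pi_j(i)})^2=4q-\frac8v\operatorname{cut}(s),\qquad u_0=4q-\frac{8\chi}v .
$$

We may assume that $0\le u_0\le4q$. The two cases imply $\min u\le u_0$ and $\min u\ge u_0+\gamma_0$, respectively.

Let $K$ be a large perfect square, to be fixed later as an absolute constant. By Bertrand's postulate, there is a prime $p$ such that $d=p^2+p+1$ satisfies

$$
\max(K,8\ln v)\le d=\mathcal O(K+\ln v).
$$

Put $w=vd$. For $w\times w$ matrices, write $|M|^2=\|M\|_F^2/w$ and $\langle M,M'\rangle=\operatorname{Re}\operatorname{tr}(M^*M')/w$. A cut is encoded by $V(s)=\operatorname{diag}(s)\otimes I_d$. We define three kinds of real orthogonal matrices.

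- For $j\le q$, let $\Gamma_j$ be the block permutation matrix such that $\Gamma_jV(s)\Gamma_j^\top=V(s\circ\pi_j)$.
- The group $SL_3(\mathbb Z)$ acts through $SL_3(\mathbb F_p)$ on the $d$ points of the projective plane over $\mathbb F_p$, and this action is doubly transitive. Let $\Omega_1,\dots,\Omega_6$ be the Kronecker products of $I_v$ with the permutation matrices of the six elementary matrices.
- Choose $v$ words in $\{\pm1\}^d$ at mutual Hamming distance at least $d/4$, and let $W_1,\dots,W_v$ be the corresponding diagonal matrices. Put $\Omega_7=\operatorname{diag}(W_1,\dots,W_v)$.

The words can be chosen greedily. By Hoeffding's inequality, each one excludes at most a fraction $e^{-d/8}\le1/v$ of the cube. The search takes polynomial time because $d=\mathcal O(K+\ln v)$.

Every $V(s)$ commutes with $\Omega_1,\dots,\Omega_7$. The next lemma is a converse whose constant does not depend on the dimension.

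**Lemma 1.** *Let $V$ be Hermitian with $\|V\|_2\le1$, and let $\zeta\ge d^{-1/2}$. Suppose that $1-|V|^2\le\zeta^2$ and $|V-\Omega_iV\Omega_i^\top|\le\zeta$ for $i=1,\dots,7$. Then $|V-V(s)|=\mathcal O(\zeta)$ for some $s\in\{\pm1\}^v$.*

*Proof.* Let $\bar V$ be the average of the conjugates of $V$ under the finite group generated by $\Omega_1,\dots,\Omega_6$. Property (T), applied to the conjugation action, gives $|V-\bar V|\le\zeta/\kappa_0$.

By double transitivity, each $d\times d$ block of $\bar V$ is a combination of $I_d$ and the projector $J=\mathbf 1\mathbf 1^\top/d$. Hence

$$
\bar V=M\otimes(I_d-J)+M'\otimes J,\qquad \|M\|_2,\|M'\|_2\le1 .
$$

Since $J$ has rank one, $|\bar V-M\otimes I_d|\le2d^{-1/2}$. Thus $|V-M\otimes I_d|=\mathcal O(\zeta)$, and consequently

$$
|M\otimes I_d-\Omega_7(M\otimes I_d)\Omega_7|=\mathcal O(\zeta).
$$

For $i\ne j$, the $(i,j)$ block of this difference is $M_{ij}(I_d-W_iW_j)$. Its squared Frobenius norm is at least $d|M_{ij}|^2$. It follows that $V$ is within $\mathcal O(\zeta)$ of the subspace of matrices $\operatorname{diag}(y)\otimes I_d$.

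Let $\operatorname{diag}(y)\otimes I_d$ be the orthogonal projection of $V$ onto this subspace. Then $y_i\in[-1,1]$, and Pythagoras' theorem gives $\frac1v\sum_i(1-y_i^2)=\mathcal O(\zeta^2)$. Choose signs $s_i$ with $s_iy_i\ge0$. Since $(s_i-y_i)^2\le1-y_i^2$, the lemma follows. ∎

### D.2 An Energy with a Bounded Number of Variables

Form a graph on $\{1,\dots,b\}$, with $b=2q+22$, from $q$ triangles and seven quadrilaterals which share vertex $1$ and are otherwise disjoint. In each cycle, single out one edge $(1,\ell)$, called the closing edge. Give each edge $e$ a matrix $\Omega_e$ and a weight $c_e$ as follows.

| Edge | Matrix $\Omega_e$ | Weight $c_e$ |
|---|---|---|
| closing edge of triangle $j$ | $\Gamma_j$ | $1$ |
| closing edge of quadrilateral $i$ | $\Omega_i$ | $K$ |
| any other edge, oriented arbitrarily | $I_w$ | $K$ |

For Hermitian matrices $V_1,\dots,V_b$ of spectral norm at most one, define

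$$
\Phi(V_1,\dots,V_b)=\sum_{e=(\ell,\ell')}c_e\big(2+2\langle V_\ell,\Omega_eV_{\ell'}\Omega_e^\top\rangle\big).
$$

**Lemma 2.** *For each $s$, there is a choice $V_\ell=\pm V(s)$ such that $\Phi=u(s)$. For all choices of the $V_\ell$, we have $\Phi\ge0$ and $\Phi\ge\min u-\mathcal O(K^{-1/2})$.*

*Proof.* The factor multiplying $c_e$ is a sum of three non-negative terms:

$$
|V_\ell+\Omega_eV_{\ell'}\Omega_e^\top|^2+(1-|V_\ell|^2)+(1-|V_{\ell'}|^2).
$$

For the first claim, put $V_1=V(s)$ and alternate the signs along the non-closing edges. All edges of weight $K$ then contribute zero. The closing edges of the triangles contribute $\sum_j|V(s)+V(s\circ\pi_j)|^2=u(s)$.

For the lower bound, we may assume that $\Phi\le4q$, since $u\le4q$. Put $\zeta=(4q/K)^{1/2}\ge d^{-1/2}$. On every edge of weight $K$, each of the three terms is at most $\zeta^2$. In particular $1-|V_1|^2\le\zeta^2$, and going round quadrilateral $i$ gives $|V_1-\Omega_iV_1\Omega_i^\top|\le4\zeta$.

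By Lemma 1, $|V_1-V(s)|=\mathcal O(\zeta)$ for some $s$. If $(1,\ell)$ closes a triangle, then $|V_\ell-V_1|\le2\zeta$. The closing edges of the triangles therefore contribute at least $u(s)-\mathcal O(\zeta)$. ∎

### D.3 The Energy as a Second-Order Term

We now consider matrices of size $n=bw$, divided into blocks of size $w$. For each edge $e=(\ell,\ell')$, put

$$
E_{\ell\ell'}=|\ell-\ell'|\sqrt{c_e}\,\Omega_e,\qquad E_{\ell'\ell}=E_{\ell\ell'}^\top,
$$

and let all other blocks of $E$ vanish. Then $E$ is a symmetric integer matrix with $\|E\|_2=\mathcal O_K(1)$. For a small rational $\delta>0$, define

$$
D=B^2-\tfrac12\delta E .
$$

For an orthogonal projector $P$, the matrix $S=2P-I$ is Hermitian and satisfies $S^2=I$. Since $\operatorname{tr}E=0$,

$$
8\,\mathcal G(P)=\|BS-SB\|_F^2-2\delta\operatorname{tr}(ES)=\sum_{\ell\ne\ell'}(\ell-\ell')^2\|S_{\ell\ell'}\|_F^2-2\delta\operatorname{tr}(ES). \tag{15}
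$$

Write $S=S_0+S_1$, where $S_0=\operatorname{diag}(V_1,\dots,V_b)$ is the block-diagonal part. Each $V_\ell$ is Hermitian, of norm at most one. Put $\bar c=\sum_ec_e$ and

$$
\tilde E=\tfrac12(E-S_0ES_0),\qquad \Psi(S_0)=\sum_{\ell\ne\ell'}\frac{\|\tilde E_{\ell\ell'}\|_F^2}{(\ell-\ell')^2}.
$$

Expanding the squares gives

$$
\Psi(S_0)=\frac w2\sum_{e=(\ell,\ell')}c_e\,|\Omega_e-V_\ell\Omega_eV_{\ell'}|^2\le\frac w2(4\bar c-\Phi), \tag{16}
$$

with equality if all the $V_\ell$ are unitary.

**Lower bound.** Let $G$ be the block-diagonal part of $S_1^2$. The identity $S^2=I$ gives

$$
I-S_0^2=G,\qquad S_0S_1+S_1S_0=G-S_1^2 .
$$

Both $G$ and $S_1^2$ are positive semidefinite, with trace $\|S_1\|_F^2$. Since $\|S_1\|_2\le2$,

$$
\|S_1+S_0S_1S_0\|_*=\|S_1G+(G-S_1^2)S_0\|_*\le4\|S_1\|_F^2 .
$$

As $E$ has no diagonal blocks, it follows that

$$
2\operatorname{tr}(ES)=2\operatorname{tr}(\tilde ES_1)+\operatorname{tr}\big(E(S_1+S_0S_1S_0)\big)\le2\operatorname{tr}(\tilde ES_1)+4\|E\|_2\|S_1\|_F^2 .
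$$

Insert this in (15), use $(\ell-\ell')^2\ge1$, and complete the square in each block. With (16), we obtain for every $P$ and all $\delta\le1/(8\|E\|_2)$

$$
8\,\mathcal G(P)\ge-\frac{\delta^2\Psi(S_0)}{1-4\delta\|E\|_2}\ge\frac{\delta^2w}2\big(\Phi-4\bar c-\mathcal O_K(\delta)\big). \tag{17}
$$

**Upper bound.** Let $s$ be a maximum cut with $\sum_is_i=0$. Let $S_0$ now be the block-diagonal matrix with blocks $\pm V(s)$ given by Lemma 2. Then $S_0^2=I$ and $\operatorname{tr}S_0=0$.

Define $\tilde E$ from this $S_0$, and let $\Xi$ have blocks $\tilde E_{\ell\ell'}/(\ell-\ell')^2$ off the diagonal and zero blocks on it. The matrix $\tilde E$ anticommutes with $S_0$, and so does $\Xi$, because $S_0$ is block diagonal. Hence $(S_0+\delta\Xi)^2=I+\delta^2\Xi^2$, and

$$
S=(S_0+\delta\Xi)(I+\delta^2\Xi^2)^{-1/2}=S_0+\delta\Xi+\mathcal O_K(\delta^2)
$$

is a real symmetric involution. Its trace is an integer depending continuously on $\delta$, and is therefore zero. Thus $P=(I+S)/2$ has rank $n/2$.

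Anticommutation also gives $\operatorname{tr}(E\Xi)=\operatorname{tr}(\tilde E\Xi)=\Psi(S_0)$. By (15) and the case of equality in (16),

$$
8\,\mathcal G(P)=-\delta^2\Psi(S_0)+\mathcal O_K(\delta^3w)=\frac{\delta^2w}2\big(\min u-4\bar c+\mathcal O_K(\delta)\big). \tag{18}
$$

**Choice of the constants.** Fix $K$ so that the remainder in Lemma 2 is at most $\gamma_0/4$. Then fix $\delta$ so that the remainders $\mathcal O_K(\delta)$ in (17) and (18) are at most $\gamma_0/4$. Put

$$
\beta=\frac{\delta^2}{16b}\Big(u_0+\frac{\gamma_0}4-4\bar c\Big),\qquad\gamma=\frac{\delta^2\gamma_0}{64b}.
$$

Decreasing $\delta$ if necessary, we have $\|D-B^2\|_2\le1$, $|\beta|\le1$ and $\gamma\le1$.

If $\min u\le u_0$, then (18) gives case (a). If $\min u\ge u_0+\gamma_0$, then (17) and Lemma 2 give case (b). The construction takes polynomial time, and $n=bvd=\mathcal O(v\log v)$. ∎
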